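# CERTIFIED RECALL: THE MINIMUM VISIT LENGTH FOR HOSTS THAT CONTRACT IN AN UNKNOWN NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shared memory for test-time adaptation learns from a host that it has itself initialised, so its errors return to it as training targets. We determine how long each condition must last for this loop to succeed. We assume that the ideal adjustment in $\mathbb R^d$ is linear in an $m$-dimensional key, and that each batch shrinks the error by a known factor $a<1$ in one fixed but unknown norm. For fixed $a$ and $n=\min(d,m)$, the worst-case minimum visit length is $(1+o(1))\ln n/(2\ln(1/a))$. With longer visits, the total squared error on entering conditions is $O(n^2)$, whatever the horizon, order, or key overlap. With visits shorter by a constant factor, every memory can be forced to incur total error $\exp(n^{\Omega(1)})$. When $d$ is unrestricted, a weighted $\ell_1$ read has exactly the optimal worst-case error at every batch of every key stream. We also find exact stability thresholds for the delta rule with immediate writes and a complete basis. To be stable in all norms and parameter dimensions, it needs visits asymptotically twice as long as the optimal memory.

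## 1 INTRODUCTION

A condition may end before a model has finished adapting to it. A memory that records the unfinished adjustment will later combine it with others to initialise the model elsewhere. The adaptation method, or *host*, removes some of the resulting error, and the memory records what is left. Combining entries can amplify error, while adapting reduces it. How long must a condition last for the reduction to win?

The question comes from ENGRAM (Anonymous, 2027), which replaces a pool of experts (Vray et al., 2025) by a linear map from style keys to parameter adjustments. The same memory is meant to serve many different hosts. Its recurrence analysis (Proposition 4 there) assumes linearly independent keys, random or cyclic order, and visits that act as fixed linear contractions in the Euclidean norm. The authors state that this provides neither convergence for an arbitrary host nor a universal minimum visit length.

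A convergent host need not reduce Euclidean distance. It may instead reduce its largest coordinate error, or an error measured through the predictions of the linearised model. A memory that treats the host as a black box does not know which. We therefore allow contraction in any fixed norm, with nonlinear hosts and arbitrary keys, and keep the premise that targets are linear in the key.

**Contributions.** Under these assumptions we prove the following.

**(1) The minimum visit length.** In the worst case, about $\frac12\log_{1/a}\min(d,m)$ batches per visit are necessary and sufficient for polynomial total error. The lower bound covers randomised memories with unlimited storage and computation. Below the threshold, sharing can be no more than a constant factor better than separate experts, even when the number of shared directions is logarithmic in the stream length.

**(2) An optimal memory.** *Certified recall* computes an error bound for each read from the keys and $a$ alone. When $d$ is large enough, no memory has a better guarantee at any batch of any stream.

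**(3) Exact limits of the delta rule.** With immediate writes and a complete basis, stability under a family of linear visit maps is decided by a common quadratic Lyapunov function, apart from a boundary case. Over all norms and all $d$, the critical contraction per visit is exactly $1/(2m-1)$.

**Related work.** Appendix B compares these results with earlier theory and credits the techniques used. The closest precedent is the $\sqrt m$ amplification of a fixed approximation error by linear features (Du et al., 2020; Lattimore et al., 2020).

## 2 METHOD

**Host interface.** Parameters are measured from their source values, and $|\cdot|$ is the Euclidean norm. Batch $t$ has a unit key $k_t\in\mathbb R^m$. A *memory* is any rule, possibly randomised, that chooses an initial adjustment $y_t^-\in\mathbb R^d$ from the keys and earlier host outputs. The host returns $y_t^+$. We assume that there are a norm $\|\cdot\|$ and a matrix $A^*$ such that

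$$
\|A^*k\|\le |k|\quad\text{for all }k,\qquad \|y_t^+-A^*k_t\|\le a\,\|y_t^--A^*k_t\|. \tag{1}
$$

The first inequality only fixes the scale. The host may be nonlinear and may keep auxiliary state. The memory knows $a\in(0,1)$, but neither the norm nor $A^*$.

**Visits and errors.** Write $e_t=\|y_t^--A^*k_t\|$. A *visit* is a maximal run of batches with the same key. Its *entry error* is the error on its first batch. If every visit has at least $S$ batches, an uninterrupted visit contracts the error by

$$\alpha=a^S.$$

Let $V(d,m,S)$ be the infimum, over memories, of the worst-case expected sum of squared entry errors. The worst case ranges over all such streams, of any length, and all norms, targets, and hosts satisfying (1).

**Certified read.** Each batch receives a certificate

$$
u_t=\min_{c\in\mathbb R^{t-1}}\Big\{\Big|k_t-\sum_{s<t}c_sk_s\Big|+\sum_{s<t}|c_s|\,a u_s\Big\}. \tag{2}
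$$

The first term charges for the unexplained part of the key. The second charges for the error that each stored adjustment may still contain.

> **Algorithm 1** Certified recall
>
> For each batch $t$:
> 1. **Read.** Find a minimiser $c$ of (2) and set $y_t^-=\sum_{s<t}c_sy_s^+$. Prefer $y_t^-=y_{t-1}^+$ when that choice is optimal.
> 2. **Adapt.** Run the host from $y_t^-$.
> 3. **Write.** Store $(k_t,y_t^+,au_t)$.

**Cost.** Only the latest entry for each key is needed. Each visit requires one second-order cone program, whose size does not depend on $d$. Proposition 2 gives a version with bounded storage.

## 3 GUARANTEES AND LIMITS OF SHARED MEMORY

We begin with the properties of the certificate and the main threshold, then state the results from which the threshold follows. Assumption (1) applies unless stated otherwise. Appendix A contains the proofs.

**Proposition 1 (certificates and host equivalence).** *Certified recall satisfies $e_t\le u_t\le a^j\le1$, where $j$ counts the earlier batches with key $k_t$. If $k_{t+1}=k_t$, then $u_{t+1}=au_t$ and $y_{t+1}^-=y_t^+$. These conclusions require contraction only on batches with $e_t\le1$.*

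The memory leaves the host alone during a visit, as ENGRAM does, and retains the guarantee of a separate expert for each key. It never initialises the host further from its target than the worst-case source error. The host may therefore behave arbitrarily outside that ball.

**Theorem 1 (the minimum visit length).** *Let $n=\min(d,m)\ge2$ and $\alpha=a^S$. There are constants $c_a,C_a>0$, depending only on $a$, such that*

$$
\alpha^2n\le\tfrac14\ \Longrightarrow\ V\le 7n^2,\qquad\qquad \alpha^2n\ge C_a\ln n\ \Longrightarrow\ V\ge \exp(c_a\alpha^2n).
$$

*Consequently, for fixed $a$ and fixed $p>2$, the least $S$ with $V\le n^p$ is*

$$
S^*=\frac{\ln n+O(\ln\ln n)}{2\ln(1/a)}\qquad(n\to\infty).
$$

**Theorem 2 (optimality on every stream).** *Fix keys $k_1,\dots,k_T$ and $\delta\in(0,1)$, and let $d\ge T\lceil\log_2(T/\delta)\rceil$. For every memory there are a target map and a host satisfying (1) in the maximum norm such that, with probability at least $1-\delta$,*

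$$e_t\ge u_t\qquad\text{for all }t\le T.$$

Recursion (2) is thus the exact limit of recall when the parameter dimension is unrestricted. A memory cannot even improve its guarantee at one batch by accepting a worse one at another.

**Theorem 3 (long visits suffice).** *Suppose every visit has at least $S$ batches. For $\varepsilon\in(0,1)$, let $N(\varepsilon)$ count the visits that certified recall enters with error above $\varepsilon$.*

*(a) If $\alpha^2m\le\frac14$, then $N(\varepsilon)\le4m\ln(2/\varepsilon)$, and the entry errors sum to at most $7m$.*

*(b) If $\alpha\le\frac15$, then $N(\varepsilon)\le\alpha^{-2\lceil24\alpha^2m\rceil}\ln(2/\varepsilon)$.*

Neither bound depends on $d$, the number of conditions, or the conditioning of the keys. For large $d$, Theorem 2 with orthonormal keys shows that a total of $m$ is unavoidable. When $m\le d$, part (b) matches the exponent of the lower bound in Theorem 1 up to a factor $O_a(\ln(1/\alpha))$.

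The construction behind Theorem 2 spends new parameters on every batch. The next result fits exponentially many conditions into $n$ dimensions.

**Theorem 4 (short exposure defeats sharing).** *Let $n_0=\lfloor\min(d,m)/2\rfloor$, and take integers $1\le r\le n_0/8$ and $J\ge1$. Put*

$$
\rho=\sqrt{r/n_0},\qquad \tau=(1-a)^2a^J/16,\qquad h=\tfrac18\min(r,\,n_0\tau^2).
$$

*Fix any schedule in which each of $K\le e^h/J$ conditions receives at most $J$ batches. For every memory there are keys, a norm, a rank-$r$ target map, and a deterministic stateless host satisfying (1) for which the following holds with probability at least $1-8e^{-h}$. The source error is at most $2\rho$ on every condition, and every batch preceded by $j$ batches of its own condition has*

$$e_t\ge\rho\,a^j/8.$$

Separate experts achieve $2\rho a^j$ on this instance. All experience from the other conditions therefore gains at most a factor of 16. This remains so when $r$ is of order $\ln(KJ)$, so a small shared basis does not by itself make transfer possible.

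**The delta rule.** With write rate $\beta=1$ and a complete basis, ENGRAM has zero residual. It starts from $A=0$, reads $y^-=Ak$, and writes $A\leftarrow A+(y^+-y^-)k^\top$. The writes within a visit telescope, so for this rule we let $t$ index visits. Let $E_t=A_t-A^*$ and $P_t=I-k_tk_t^\top$, and let $x_t$ and $\xi_t$ be the error vectors at entry and exit. Then

$$
x_t=E_{t-1}k_t,\qquad E_t=E_{t-1}P_t+\xi_tk_t^\top. \tag{3}
$$

For $Q\succ0$ write $|x|_Q^2=x^\top Qx$, and let $|T|_Q$ be the induced operator norm. The *Banach–Mazur distance* of $\|\cdot\|$ from Euclidean space is the least $D$ such that $\|x\|\le|x|_Q\le D\|x\|$ for some $Q$ and all $x$. We say that the rule *diverges* if $\limsup_t|x_t|^{1/t}>1$.

**Theorem 5 (which hosts the delta rule can serve).**

*(a) In place of (1), suppose each visit acts as $\xi_t=T_tx_t$. Here $T_t$ lies in a compact set $\mathcal T$ that contains a matrix of spectral radius below one. Let*

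$$q=\inf_{Q\succ0}\ \max_{T\in\mathcal T}|T|_Q.$$

*If $q<1$, then $\sum_t|x_t|^2\le C_{\mathcal T}\|A^*\|_F^2$ on every stream. If $q>1$, then for some $m$ and $A^*$ the rule diverges on a finite cycle of linearly independent keys, each with one fixed visit map from $\mathcal T$.*

*(b) Suppose $\|\xi_t\|\le\alpha\|x_t\|$, with no linearity assumed. If $\alpha D<1$, then*

$$\sum_t\|x_t\|^2\le \frac{\min(d,m)\,D^2}{1-\alpha^2D^2}.$$

*If $\alpha D>1$, the divergence in (a) occurs with visit maps of operator norm at most $\alpha$.*

This is a converse to ENGRAM's recurrence result: its Euclidean hypothesis is essential, up to a change of coordinates. In the maximum norm $D=\sqrt d$. For $d>10^4$, a host can remove 99% of the error on every visit and the memory can still diverge.

**Theorem 6 (the delta rule in all norms).** *Suppose $\|\xi_t\|\le\alpha\|x_t\|$ with $\alpha<1$. If $\alpha(2m-1)<1$, then for every $d$, norm, and stream,*

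$$\sum_t\|x_t\|^2\le\frac{m}{(1-\alpha(2m-1))^2}.$$

*If $\alpha(2m-1)>1$, the rule diverges for some $d$, some such host in the maximum norm, and some periodic key stream in $\mathbb R^m$.*

With $d$ unrestricted, the delta rule needs about $\log_{1/a}(2m-1)$ batches per visit. Certified recall needs only $\lceil\log_{1/a}(2\sqrt m)\rceil$.

**Beyond exact targets.** Bounded host noise, key variation within a visit, and departures from linearity can be represented by an additive error. Consider a version of certified recall that reads only at the start of a visit. It stores entries $(k_s,y_s^+,\sigma_s)$ and uses $\sigma_s$ in place of $au_s$ in (2). A visit with certificate $u$ is stored, with $\sigma=u/(2\sqrt m)$, only if $u>\varepsilon$.

**Proposition 2 (disturbances and bounded storage).** *Suppose $\|A^*k\|\le|k|$ for all $k$, and every stored visit satisfies*

$$\|y^+-A^*k\|\le\frac{\|y^--A^*k\|}{4\sqrt m}+\eta,$$

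*where $k$ is its entry key. If $\varepsilon\in(0,1)$ and $\varepsilon\ge4\sqrt m\,\eta$, then at most $4m\ln(2/\varepsilon)$ visits are stored. These have entry error at most $1$, and all others have entry error at most $\varepsilon$.*

Only the stored visits need to be long, and the memory recognises them on arrival.

## 4 CONCLUSION

For linear targets and a host that contracts in an unknown norm, efficient worst-case sharing begins at about $\frac12\log_{1/a}\min(d,m)$ batches per visit. Certified recall attains this threshold when $m\le d$, and the delta rule attains it when $d\le m$.

**Limitations.** One norm must serve all conditions. The lower bounds use constructed hosts and large constants, and we report no experiments. Theorems 5 and 6 exclude their boundary cases, and do not cover ENGRAM's slower writes or growing basis. Our bounds control a prediction loss, relative to the host's target, when that loss is Lipschitz in the host's norm.

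## A PROOFS

We use three published facts.

- Every norm on $\mathbb R^d$ has $D\le\sqrt d$ (John, 1948).
- If $\zeta$ is uniform on the unit sphere of $\mathbb R^N$ and $v$ is fixed, then $\Pr(|\langle\zeta,v\rangle|>\tau|v|)\le2e^{-N\tau^2/2}$ (Ball, 1997).
- Let $\Pi$ be a uniformly random rank-$r$ orthogonal projector on $\mathbb R^N$, let $\rho=\sqrt{r/N}$, and fix $x$. Each of the events $|\Pi x|<\rho|x|/2$ and $|\Pi x|>2\rho|x|$ has probability at most $e^{-r/4}$ (Dasgupta & Gupta, 2003, Lemma 2.2).

### A.1 Certificates and their witnesses

By induction, the minimum in (2) is attained and positive. As a function of a vector $k$ in place of $k_t$, it defines a norm $\nu_t$ with $\nu_t(k)\le|k|$ and $\nu_t(k_s)\le au_s$. A norming functional for $k_t$ therefore gives a *witness* $w_t$ with

$$
|w_t|\le1,\qquad\langle w_t,k_t\rangle=u_t,\qquad|\langle w_t,k_s\rangle|\le au_s\quad(s<t). \tag{4}
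$$

*Proof of Proposition 1.* We have

$$
y_t^--A^*k_t=\sum_{s<t}c_s(y_s^+-A^*k_s)-A^*\Big(k_t-\sum_{s<t}c_sk_s\Big).
$$

The triangle inequality and induction give $e_t\le u_t$. Choosing $c=0$ gives $u_t\le1$, so the induction uses contraction only at errors of at most $1$. Putting weight one on the latest occurrence of $k_t$ gives $u_t\le a^j$.

Suppose $k_{t+1}=k_t$. The vector $w=aw_t$ satisfies $|w|\le1$ and $|\langle w,k_s\rangle|\le au_s$ for all $s\le t$. For every $c$, the objective defining $u_{t+1}$ is then at least $\langle w,k_{t+1}\rangle=au_t$. Weight one on entry $t$ attains this value. □

### A.2 Optimality on every stream

*Proof of Theorem 2.* Let $L=\lceil\log_2(T/\delta)\rceil$. Use $T$ blocks of $L$ coordinates, and set any remaining rows of $A^*$ to zero. Row $(t,l)$ of $A^*$ is $\sigma_{tl}w_t^\top$, where the $\sigma_{tl}$ are independent uniform signs. Then $\|A^*k\|_\infty\le|k|$.

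Let $z_t$ be $A^*k_t$ with every block after block $t$ replaced by zero. By (4),

$$\|z_t-A^*k_t\|_\infty\le\max_{t'>t}|\langle w_{t'},k_t\rangle|\le au_t.$$

The host returns $z_t$ if $e_t\ge u_t$, and $A^*k_t$ otherwise. It satisfies (1) on every input.

Consider a simulated run that always returns $z_t$. In this run $y_t^-$ is independent of the signs in block $t$. Target coordinate $(t,l)$ equals $\sigma_{tl}u_t$, so with probability at least $1/2$ it differs from that coordinate of $y_t^-$ by at least $u_t$. Given $y_t^-$, these events are independent over $l$. Hence $e_t\ge u_t$ for all $t$, except with probability at most $T2^{-L}\le\delta$. On that event the real and simulated runs coincide. Averaging gives a fixed choice of signs. □

### A.3 Counting inaccurate entries

**Lemma 1.** *Let $p_i,w_i$, for $1\le i\le N$, lie in a Euclidean space of dimension $M$, and let $R\ge1$. Suppose $|w_i|\le1$, $|p_i|\le R$, $\langle w_i,p_i\rangle=1$, and $|\langle w_i,p_j\rangle|\le1/(2\sqrt M)$ for $j<i$. Then $N\le4M\ln(2R)$.*

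*Proof.* Put $\theta=3/(4M)$, $G_0=I/(4M)$, and $G_i=(1-\theta)G_{i-1}+\theta p_ip_i^\top$. The matrix $G_{i-1}$ is a convex combination of $G_0$ and earlier outer products, so $w_i^\top G_{i-1}w_i\le1/(4M)$. Cauchy–Schwarz gives $p_i^\top G_{i-1}^{-1}p_i\ge4M$. Therefore

$$
\frac{\det G_i}{\det G_{i-1}}\ge(1-\theta)^{M-1}(4-\theta)\ge4(1-\theta)^{M(1-\theta)}\ge4e^{-3/4}>e^{1/2}.
$$

Here we used $1-\theta/4\ge(1-\theta)^{1/4}$ and $(1-\theta)\ln(1-\theta)\ge-\theta$. Since $\operatorname{tr}G_N\le R^2$, the arithmetic–geometric mean inequality gives $\det G_N/\det G_0\le(2R)^{2M}$. Comparing the two bounds proves the lemma. □

*Proof of Theorem 3.* Let $t_1<t_2<\cdots$ be the first batches of the visits whose entry certificates exceed $\varepsilon$. By Proposition 1 it suffices to count these. The last batch $s$ of the $j$th such visit has $au_s\le\alpha u_{t_j}$. With $p_i=k_{t_i}/u_{t_i}$, equation (4) gives

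$$
|p_i|\le1/\varepsilon,\qquad\langle w_{t_i},p_i\rangle=1,\qquad|\langle w_{t_i},p_j\rangle|\le\alpha\quad(j<i).
$$

For (a), apply Lemma 1 with $M=m$. The entry errors sum to $\int_0^1N(\varepsilon)\,d\varepsilon\le4m(1+\ln2)<7m$.

For (b), let $\ell=\lceil24\alpha^2m\rceil$ and replace each vector by its $\ell$th tensor power. These lie in the space of symmetric tensors, of dimension $M=\binom{m+\ell-1}{\ell}$. We have

$$
\alpha^{2\ell}M\le\big(e\alpha^2(1+m/\ell)\big)^\ell\le(e/25+e/24)^\ell\le4^{-\ell}.
$$

Lemma 1 applies with $R=\varepsilon^{-\ell}$. It gives $N\le4\ell M\ln(2/\varepsilon)\le\alpha^{-2\ell}\ln(2/\varepsilon)$, because $4\ell\le4^\ell$. □

*Proof of Proposition 2.* Assume inductively that each stored adjustment has error at most its $\sigma_s$. As in Proposition 1, a read then has error at most $u\le1$. If the visit is stored, its exit error is at most $(u+\varepsilon)/(4\sqrt m)\le u/(2\sqrt m)$, which continues the induction. The witnesses and rescaled keys of the stored visits satisfy Lemma 1 with $M=m$ and $R=1/\varepsilon$. □

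### A.4 A host that makes progress without revealing its targets

The host below outputs the key followed by a combination of random vectors. The norm is chosen so that these outputs approach the target, while remaining useless for other conditions.

*Proof of Theorem 4.* Place the keys in $\mathbb R^{n_0}\subseteq\mathbb R^m$, and let $A^*$ ignore the other key coordinates. Write adjustments as $(x,v)\in\mathbb R^{n_0}\times\mathbb R^{d-n_0}$, noting that $d-n_0\ge n_0$.

**The instance.** Draw the following independently and uniformly: unit keys $k_1,\dots,k_K$, now indexed by condition; a rank-$r$ projector $\Pi$ on $\mathbb R^{n_0}$; and unit vectors $\zeta_{il}\in\mathbb R^{d-n_0}$ for $i\le K$ and $0\le l<J$. Put $\Pi^\perp=I-\Pi$ and $p_i=\Pi^\perp k_i/|\Pi^\perp k_i|^2$. Then $\langle p_i,k_i\rangle=1$ and $\Pi p_i=0$.

Define decreasing levels by $\lambda_0=1/4$ and $\lambda_{j+1}=a\lambda_j-2\tau/(1-a)$. Since $2\tau/(1-a)^2=a^J/8$,

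$$
a^j/8\le\lambda_j\le a^j/4\quad(j\le J),\qquad\Lambda:=\sum_{l<J}\lambda_l\le\frac1{4(1-a)}.
$$

Set $f_{il}(x,v)=\lambda_l\langle p_i,x\rangle-\langle\zeta_{il},v\rangle$, and define

$$
\|(x,v)\|=|\Pi x|+\rho\Big(\tau|\Pi^\perp x|+\tau|v|+\max_{i,l}|f_{il}(x,v)|\Big),\qquad A^*k=(\Pi k,0).
$$

This is a norm, and $\|A^*k\|=|\Pi k|\le|k|$. The intended outputs are

$$z_{ij}=\Big(k_i,\ \sum_{l<j}\lambda_l\zeta_{il}\Big),\qquad1\le j\le J.$$

On input $(x,v)$ for condition $i$, say that index $l$ *passes* if $|\langle\zeta_{il},v\rangle|\le\tau|v|$. The host finds the least passing $l<J$. It returns $z_{i,l+1}$ if such an $l$ exists and this output obeys (1). Otherwise it returns $A^*k_i$. It is therefore stateless and always satisfies (1).

Let $\mathcal G$ be the event that

- $|\Pi k_i|\le2\rho$ for every $i$;
- $|\langle p_i,k_{i'}\rangle|\le\tau|p_i|$ whenever $i\ne i'$;
- distinct vectors $\zeta$ have inner products of absolute value at most $\tau$.

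On $\mathcal G$ the source errors are at most $2\rho$. Also $|p_i|\le2$, because $4\rho^2\le1/2$.

**Outputs are accurate.** Assume $\mathcal G$. The error of $z_{ij}$ is $(\Pi^\perp k_i,\sum_{l<j}\lambda_l\zeta_{il})$. On this vector, $f_{il}$ is within $\tau\Lambda$ of $0$ when $l<j$, and within $\tau\Lambda$ of $\lambda_l\le\lambda_j$ when $l\ge j$. For $i'\ne i$ we have $|f_{i'l}|\le\tau/2+\tau\Lambda$. Hence

$$
\|z_{ij}-A^*k_i\|\le\rho\big(\lambda_j+\tfrac32\tau+2\tau\Lambda\big)\le\rho\Big(\lambda_j+\frac{2\tau}{1-a}\Big)=a\rho\lambda_{j-1}. \tag{5}
$$

**Inputs are inaccurate.** Call an input $(x,v)$ for condition $i$ *typical* if $|\Pi(x-k_i)|\ge\rho|x-k_i|/2$. If index $l$ passes, then on $\mathcal G$,

$$
f_{il}\big((x,v)-A^*k_i\big)\ge\lambda_l\big(1-2|x-k_i|\big)-\tau|v|\ge\lambda_l-\tfrac12|x-k_i|-\tau|v|.
$$

For a typical input, the other terms of the norm cover both losses, so

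$$
\|(x,v)-A^*k_i\|\ge\rho\lambda_l. \tag{6}
$$

By (5) and (6), on a typical input with least passing index $l$, the host does return $z_{i,l+1}$.

**The projector stays hidden.** Consider a simulated run. On a batch of condition $i$ with $j$ predecessors, return $z_{i,l+1}$, where $l$ is the least passing index below $j$, or $l=j$ if there is none. This answer depends only on the input, $k_i$, and $\zeta_{i0},\dots,\zeta_{ij}$. Thus the pair consisting of $k_i$ and the input to this batch is independent of $(\Pi,\zeta_{ij})$.

We require that $\mathcal G$ holds, that every simulated input is typical, and that its index $j$ passes. By the two concentration bounds, this fails with probability at most

$$
2KJe^{-r/4}+6(KJ)^2e^{-n_0\tau^2/2}\le2e^{-h}+6e^{-2h}\le8e^{-h}.
$$

Otherwise the real host gives the simulated answer at every batch, by induction. Equation (6) with $l=j$ then gives $e_t\ge\rho a^j/8$. Averaging gives a fixed instance. □

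For a deterministic memory, the hosts in Theorems 2 and 4 can instead be batch-dependent affine contractions. Indeed, if $\|\xi\|\le a\|x\|$, a norming functional for $x$ gives a linear map of rank at most one and norm at most $a$ that sends $x$ to $\xi$.

### A.5 Quadratic stability is necessary

*Proof of Theorem 5.* **Sufficiency.** Equation (3) implies

$$E_tE_t^\top=E_{t-1}E_{t-1}^\top-x_tx_t^\top+\xi_t\xi_t^\top.$$

If $|\xi_t|_Q\le\kappa|x_t|_Q$ with $\kappa<1$, taking the trace against $Q$ and summing gives

$$(1-\kappa^2)\sum_t|x_t|_Q^2\le\|Q^{1/2}A^*\|_F^2.$$

This proves the bound in (a). For (b), choose $Q$ attaining $D$ and take $\kappa=\alpha D$. The matrix $Q^{1/2}A^*$ has spectral norm at most $D$ and rank at most $\min(d,m)$.

**An expanding configuration.** Suppose $q>\lambda>1$. Consider the compact convex hull of the matrices

$$Txx^\top T^\top-\lambda^2xx^\top,\qquad T\in\mathcal T,\ |x|=1.$$

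If it missed the positive semidefinite cone, strict separation would give $Q\succeq0$ having negative inner product with all its elements. By compactness the same would hold for $Q+\epsilon I$ with small $\epsilon>0$, forcing $q\le\lambda$.

The hull therefore meets the cone. Absorbing the convex weights into the vectors, we obtain $T_1,\dots,T_b\in\mathcal T$ and matrices

$$X=[v_1,\dots,v_b]\ne0,\qquad Z=[T_1v_1,\dots,T_bv_b],\qquad ZZ^\top\succeq\lambda^2XX^\top.$$

The matrix $C=\lambda Z^\dagger X$ satisfies $ZC=\lambda X$ and $CC^\top\preceq I$. It extends to the orthogonal matrix

$$
O=\begin{pmatrix}C&(I-CC^\top)^{1/2}\\(I-C^\top C)^{1/2}&-C^\top\end{pmatrix}.
$$

Let $\mathcal D$ act on $d\times2b$ matrices by multiplying column $i\le b$ by $T_i$ and zeroing the other columns. The first $b$ columns of $F_0=[Z,0]\,O$ are $\lambda X$. Hence $\mathcal D(F_0)O=\lambda F_0$, so the operator $\mathcal L(F)=\mathcal D(F)O$ has eigenvalue $\lambda$.

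**A finite cycle.** Take $T_0\in\mathcal T$ with spectral radius below one. In $\mathcal D$, replace zeroing by multiplication by $T_0^g$ for large $g$. Replace $O$ by a nearby orthogonal matrix of finite order $p$, obtained by rounding its rotation angles to rational multiples of $2\pi$. By continuity, the spectral radius of $\mathcal L$ still exceeds one.

For $j=0,\dots,p-1$, use the columns of $O^j$ as keys. Visit column $i\le b$ once with map $T_i$, and each remaining column $g$ times with map $T_0$. These keys are orthonormal, so the pass changes $F=EO^j$ to $\mathcal D(F)$. In the next basis this matrix is $\mathcal D(F)O$. The whole cycle thus maps $E$ to $\mathcal L^p(E)$.

Now give each visit in the cycle a private key coordinate of size $\epsilon$, and renormalise. The keys become linearly independent. The cycle operator is continuous in $\epsilon$ and equals $\mathcal L^p\oplus I$ at $\epsilon=0$. For small $\epsilon>0$ its spectral radius exceeds one, so some real $E_0$ has an exponentially growing orbit. Take $A^*=-E_0$, rescaled as needed. Since $E_t-E_{t-1}=(\xi_t-x_t)k_t^\top$ has norm $O(|x_t|)$, the rule diverges.

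**Norm balls.** Let $\mathcal T$ consist of all maps of $\|\cdot\|$-operator norm at most $\alpha$. For any $x,x'$ of norm one, some member sends $x$ to $\alpha x'$. Hence, for every $Q$,

$$\max_{T\in\mathcal T}|T|_Q\ge\alpha\,\frac{\max_{\|x'\|=1}|x'|_Q}{\min_{\|x\|=1}|x|_Q}\ge\alpha D.$$

Part (a) now gives the divergence in (b). □

Any visit with $\|\xi\|\le a^S\|x\|$ can be realised by $S$ batches satisfying (1): let the error after batch $j$ be $a^{j-S}\xi$. The examples in Theorems 5(b) and 6 therefore also apply at the batch level.

### A.6 The constant $2m-1$

For $s<t$, let $\omega_{ts}=k_s^\top P_{s+1}\cdots P_{t-1}k_t$. We repeatedly use the identity

$$
\|BP_t\|_F^2=\|B\|_F^2-|Bk_t|^2. \tag{7}
$$

**Lemma 2.** *For any unit keys in $\mathbb R^m$ and any $b_1,\dots,b_T\ge0$,*

$$\sum_{s<t}|\omega_{ts}|\,b_sb_t\le(2m-1)\sum_tb_t^2.$$

*Proof.* Let $L_t=\sum_{i\le t}b_i^2$ and $I_t=(L_{t-1},L_t]$. Since $|\omega_{ts}|\le1$, adjacent pairs contribute at most $L_T$.

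For $s<j<t$, the identity $P_j^2=P_j$ gives $|\omega_{ts}|\le g_{js}g'_{jt}$, where

$$g_{js}=|P_jP_{j-1}\cdots P_{s+1}k_s|,\qquad g'_{jt}=|P_jP_{j+1}\cdots P_{t-1}k_t|.$$

Telescoping (7) from $B=P_j$ in each direction gives

$$\sum_{s<j}g_{js}^2\le m-1,\qquad\sum_{t>j}(g'_{jt})^2\le m-1.$$

We choose the index $j$ after a change of time. Put $C_j=L_{j-1}+L_{j+1}$ for $1\le j<T$. If $t\ge s+2$ and $(\theta,\theta')\in I_s\times I_t$, then $\sigma=\theta+\theta'$ satisfies $C_s<\sigma\le C_{t-1}$. The least $j$ with $\sigma\le C_j$ therefore satisfies $s<j<t$, and it depends only on $\sigma$.

Write each nonzero term with $t\ge s+2$ as

$$|\omega_{ts}|b_sb_t=\iint_{I_s\times I_t}\frac{|\omega_{ts}|}{b_sb_t}\,d\theta\,d\theta',$$

sum these terms, and change variables to $(\theta,\sigma)$. For fixed $\sigma$, the index $j$ is fixed and the integrand is at most $(g_{js}/b_s)(g'_{jt}/b_t)$. The intervals have lengths $b_s^2$ and $b_t^2$, so the square of each factor integrates over $\theta$ to at most $m-1$. By Cauchy–Schwarz, the inner integral is at most $m-1$. Since $0<\sigma\le2L_T$, these pairs contribute at most $2(m-1)L_T$. □

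*Proof of Theorem 6.* **Stability.** Unrolling (3) gives

$$
\|x_t\|\le|P_1\cdots P_{t-1}k_t|+\alpha\sum_{s<t}|\omega_{ts}|\,\|x_s\|.
$$

By (7), the squares of the first terms on the right sum to at most $m$. Multiply by $\|x_t\|$ and sum over $t\le T$. With $L=\sum_{t\le T}\|x_t\|^2$, Lemma 2 gives $L\le\sqrt{mL}+\alpha(2m-1)L$, which proves the bound.

**Keys that approach the constant.** Let $k$ be the first basis vector, let $O$ be orthogonal, and set $k_t=O^tk$ for $t\in\mathbb Z$. Then $\omega_{ts}=\omega_{t-s}$, where

$$\omega_\ell=k^\top\big(O(I-kk^\top)\big)^{\ell-1}Ok.$$

This is the impulse response of the linear system $(\text{output},\text{new state})=O\,(\text{input},\text{state})$, whose input and output occupy the first coordinate.

Take $O=O_{m-1}\cdots O_1$, where $O_i$ rotates coordinates $1$ and $i+1$ through an angle with cosine $\gamma_i\in(0,1)$. The system is then a cascade of one-state systems, so

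$$
\sum_{\ell\ge1}\omega_\ell z^{\ell-1}=\prod_{i=1}^{m-1}\frac{\gamma_i-z}{1-\gamma_iz}.
$$

Each factor has the form $\gamma-(1+\gamma)\mu_\gamma(z)$, where $\mu_\gamma(z)=(1-\gamma)z/(1-\gamma z)$ generates a geometric probability distribution.

Let $\|\cdot\|_1$ denote the sum of absolute coefficients, and let $f$ be a series with $\|f\|_1<\infty$ and $|f(1)|=1$. As $\gamma\to1$, we have $\|z^\ell\mu_\gamma-\mu_\gamma\|_1\to0$ for each $\ell$. Dominated convergence gives $\|f\mu_\gamma-f(1)\mu_\gamma\|_1\to0$. The mass of $\mu_\gamma$ also leaves every finite set of indices. Hence

$$\big\|f\cdot(\gamma-(1+\gamma)\mu_\gamma)\big\|_1\to\|f\|_1+2.$$

The product has value $-f(1)$ at $z=1$, so the step can be repeated. Starting from $f=1$, we can make $\sum_\ell|\omega_\ell|$ arbitrarily close to $2m-1$.

**A divergent host.** If $\alpha(2m-1)>1$, choose $O$ with $\alpha\sum_\ell|\omega_\ell|>1$. Let $(\sigma_\ell)_{\ell\in\mathbb Z}$ be a $d$-periodic sequence of signs with $\sigma_\ell\omega_\ell=|\omega_\ell|$ for $1\le\ell\le d$. For large $d$, and then $\lambda>1$ close to one,

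$$
\alpha\sum_{\ell\ge1}\omega_\ell\sigma_\ell\lambda^{-\ell}>1. \tag{8}
$$

Because $|\omega_\ell|\le1$ for every orthogonal $O$, this sum is continuous in $O$. We may therefore give $O$ finite order, which makes the keys periodic.

For $s,t\in\mathbb Z$, define

$$\xi_s=\alpha\lambda^s(\sigma_{i-s})_{i=1}^d,\qquad E_t=\sum_{s\le t}\xi_sk_s^\top P_{s+1}\cdots P_t.$$

The series converges and satisfies (3), with $x_t=\sum_{\ell\ge1}\omega_\ell\xi_{t-\ell}$. By (8), coordinate $i\equiv t\pmod d$ of $x_t$ exceeds $\lambda^t$. Thus $\|\xi_t\|_\infty=\alpha\lambda^t\le\alpha\|x_t\|_\infty$, so every visit contracts as required. Taking $A^*=-E_0$ and rescaling gives a divergent run from empty memory. □

### A.7 The minimum visit length

*Proof of Theorem 1.* Suppose $\alpha^2n\le1/4$. If $n=m$, Theorem 3(a) and $e_t\le1$ give $V\le7m$. If $n=d$, John's bound and Theorem 5(b) give $V\le4d^2/3$.

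Now suppose $\alpha^2n\ge C_a\ln n$. For large $C_a$ this forces $n\ge32$ and $S\le\ln n/(1-a)$. Apply Theorem 4 with $r=\lfloor n_0/8\rfloor$, $J=S$, and $K=\lfloor e^h/S\rfloor$, giving each condition one visit of $S$ batches. Then $\rho^2\ge1/16$ and $h\ge c(1-a)^4\alpha^2n$ for an absolute constant $c>0$. On the event in that theorem, all $K$ entry errors are at least $1/32$. Hence

$$V\ge(1-8e^{-h})\,\frac{\lfloor e^h/S\rfloor}{1024}\ge e^{h/2}$$

when $C_a$ is large enough.

For fixed $p>2$ and large $n$, the bound $V\le n^p$ therefore holds when $\alpha^2n\le1/4$. It fails when $\alpha^2n\ge\max\{C_a,(p+1)/c_a\}\ln n$. Taking logarithms gives the formula for $S^*$. □

## B RELATED WORK

**Theory of prolonged adaptation.** Hoang et al. (2024) analyse collapse in a Gaussian mixture model. Zhou et al. (2026) give matching bounds on the time needed to recover from a shift. These results do not quantify transfer through a shared memory. ENGRAM supplies the host interface, the property of host equivalence, and the idealised recurrence result from which our question arises. We replace its assumptions on key independence, visit order, and linear Euclidean contraction by (1), and prove lower bounds for all memories.

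**Error amplification by linear features.** Du et al. (2020) and Lattimore et al. (2020) show that extrapolating from polynomially many observations can amplify a fixed approximation error by about $\sqrt m$. Our use of nearly orthogonal keys follows theirs. Their lower bounds do not transfer directly, because our host's error shrinks as the memory improves. Indeed, Theorem 5 shows that one batch per visit suffices for a Euclidean host. Theorem 4 obtains hardness by hiding the norm, and does so with low-rank targets and a parameter dimension comparable to the key dimension. Winnicki et al. (2021) and Lim and Lee (2025) study the lookahead needed by particular reinforcement learning algorithms. Sambharya et al. (2024) learn warm starts offline by differentiating through the solver.

**Optimal recovery and counting.** The duality behind (2) is classical in optimal recovery (Micchelli & Rivlin, 1977). Here the accuracy of each observation is set by an earlier read, and Theorem 2 attains all the resulting bounds in one run. Lemma 1 is an eluder-type bound (Russo & Van Roy, 2013), proved with the determinant update of Khachiyan (1996). The tensor-power step follows Barvinok (2014). Revealing random directions one at a time, as in Appendix A.4, is a standard device for oracle lower bounds (Woodworth & Srebro, 2016).

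**Stability of the delta rule.** The rule is due to Widrow and Hoff (1960), and the energy argument for sufficiency in Theorem 5 is standard (Hassibi et al., 1996). The separation argument for necessity is related to the Hilbert-space factorisation criterion of Lindenstrauss and Pełczyński (1968) and to converse small-gain results (Shamma, 1994). Boyd and Doyle (1987) show that peak gain is at most $2N+1$ times RMS gain for a time-invariant system with $N$ states. The all-pass cascade in Appendix A.6 is the standard extremal example for their bound. Lemma 2 obtains the corresponding constant for arbitrary time-varying keys. Léger et al. (2026) study a different instability, caused by growing curvature in deep memories. The divergence established here occurs in a linear memory with normalised keys.
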